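# Mansour's conjecture for DNFs of small Littlestone dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour conjectured that, for fixed $\epsilon$, every size-$s$ DNF is $\epsilon$-concentrated on $\mathrm{poly}(s)$ Fourier coefficients. We prove this for every DNF whose terms, viewed as sets of literals, have Littlestone dimension at most $(\log s)^{1/3}/(\log\log s)^2$. (The dimension never exceeds $\log s$.) No assumption is made on the read number, and we obtain the optimal bound $s^{O(\log(1/\epsilon))}$ for all $\epsilon\ge 2^{-(\log s)^{1/3}}$.

For terms of VC dimension $d$ and fixed $\epsilon$, we prove the bound $s^{O(\log d+\log\log\log s)}$. We also show that, for fixed $\epsilon$, the conjecture holds with high probability for the dense random DNF that Lecomte and Tan proposed as a hard case.

## 1 Introduction

How many monomials are needed to approximate a DNF? A function is *$\epsilon$-concentrated on $M$ coefficients* if the squares of all but $M$ of its Fourier coefficients sum to at most $\epsilon$. The best general answer is still due to Mansour [Man95].

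**Mansour's theorem.** *A DNF with $s$ terms is $\epsilon$-concentrated on $s^{O_\epsilon(\log\log s)}$ coefficients.*

He also predicted that the $\log\log s$ is unnecessary [Man94].

**Mansour's conjecture.** *The bound can be lowered to $s^{O_\epsilon(1)}$, and even to $s^{O(\log(1/\epsilon))}$.*

Most recent progress concerns *read-$k$* DNFs, in which no variable occurs in more than $k$ terms. Improving on [KLW10, ST19], Lecomte and Tan [LT21] proved the bound $s^{O_\epsilon(\log\log k)}$ by relating the spectrum to the set system formed by the terms. Wu and Peng [WP26] and Gajulapalli and Saraogi [GS26] have since proved polynomial bounds for $k\le s^{O(1/\log\log s)}$. These results give no improvement once the read is $s^{\Omega(1)}$.

We use a different parameter of the same set system. Suppose that literals are presented one at a time, and a learner must guess whether each belongs to an unknown term of the DNF. The *Littlestone dimension* of the DNF is the number of mistakes the best learner makes in the worst case [Lit88]. It is always at most $\log s$.

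**Theorem 1.** *Let $f$ be a DNF of size $s\ge16$ and Littlestone dimension at most $(\log s)^{1/3}/(\log\log s)^2$, and let $2^{-(\log s)^{1/3}}\le\epsilon\le 1/2$. Then $f$ is $\epsilon$-concentrated on $s^{O(\log(1/\epsilon))}$ coefficients.*

The constant in the exponent is absolute. The bound is optimal already for read-once DNFs [Ghe26, Appendix B]. To our knowledge, nothing better than Mansour's theorem was known for DNFs of constant dimension.

Each of the following conditions implies that the dimension is at most $d$.

- The read is at most $2^{d-1}$.
- Any two terms share fewer than $d$ literals. The random polynomial-size DNFs of [KLW10] satisfy this with high probability for constant $d$.
- Every term is a union of at most $d$ blocks from a fixed partition of the literals.
- Every term is the zero set of a member of a fixed $d$-dimensional linear space of functions on the literals.

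The last three allow read $s^{\Omega(1)}$ with constant $d$. The last two also allow terms to share most of their literals.

Together, Theorem 1 and Mansour's theorem give $s^{O_\epsilon(\log 2d)}$ for every dimension $d\ge1$, which for fixed $\epsilon$ contains the bound of [LT21]. Theorem 1 does not contain the results of [WP26, GS26], since their range of reads allows larger dimension.

VC dimension is at most Littlestone dimension and can be far smaller. For it we prove a weaker bound.

**Theorem 2.** *Let $f$ be a DNF of size $s\ge16$ and VC dimension at most $d$, where $d\ge1$, and let $1/s\le\epsilon\le1/2$. Then $f$ is $\epsilon$-concentrated on $s^{O((\log d+\log\log\log s)\log(1/\epsilon))}$ coefficients.*

This improves Mansour's theorem whenever $d=(\log s)^{o(1)}$.

Finally, Lecomte and Tan singled out a random DNF on very few variables as perhaps the hardest unsolved case. Its dimension is too large for the theorems above, but a separate argument handles it.

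**Theorem 3.** *Let $f$ be the OR of $2^w$ independent terms, each on a uniformly random set of $w$ out of $w^2$ variables. Suppose the literals are either all unnegated or negated independently with probability $1/2$. For fixed $\epsilon>0$, with probability $1-O_\epsilon(2^{-w/2})$, $f$ is $\epsilon$-concentrated on $2^{O_\epsilon(w)}$ coefficients.*

We do not resolve the conjecture for general DNFs.

### 1.1 Other related work

Gheorghiu [Ghe26] agnostically learns DNFs under the uniform distribution, with queries, in polynomial time for constant error. This was a main motivation for the conjecture, but his algorithm does not produce a sparse approximation. Shmalo [Shm26] and Correia [Cor26] bound the Fourier entropy of read-$k$ DNFs in terms of their influence.

The sunflower conjecture has been studied under the same dimension hypotheses. Fox, Pach and Suk [FPS23] proved it for bounded Littlestone dimension, and Ge, Wang, Xu and Zhao [GWXZ26] proved it for bounded VC dimension.

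### 1.2 Our techniques

We work with DNFs of width $w\approx\log s$. The aim is to give most sets $S$ in the spectrum a *fingerprint*: a subset of size $O(w/\log w)$ that determines a *container* of $O(w)$ variables holding the rest of $S$. The encoding argument of [LT21] then costs a factor $O(w)$ only for each element of the fingerprint, and so gives Fourier 1-norm $2^{O(w)}$.

**A partition of the free variables.** Apply a random restriction, and assign each free variable to the first surviving term that contains it. We run Littlestone's learner on the first term satisfied by a random input. The learner errs on at most $d$ classes of the partition. A counting argument, prepared in Section 3, shows that the other classes contain few variables of that term.

**From satisfied terms to the spectrum.** The partition does not depend on the values of the free variables. We can therefore collapse each class to a single bit, which leaves a function close to a much narrower DNF. Its degree concentration shows that a typical set in the restricted spectrum is nearly covered by a few surviving terms (Section 4).

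**From covers to containers.** A few terms that nearly cover a random sample of $S$ also nearly cover $S$. Hence the intersection of two covers can serve as a container. If all such intersections are large, then a cover rarely survives, and hypercontractivity lets us discard $S$ (Section 5).

## 2 Preliminaries

Logarithms are base 2. See [O'D14] for background on Fourier analysis.

### 2.1 Fourier analysis and restrictions

Our Boolean functions map $\{-1,1\}^n$ to $\{0,1\}$. The *weight* of $f$ on a family $\mathcal F$ is $\sum_{S\in\mathcal F}\widehat f(S)^2$.

**Fact 4.**

(a) *The weight of $f$ on any family is at most $2\Pr[f\ne f']$ plus twice the weight of $f'$ on it.*

(b) *If $\sum_{S\in\mathcal F}|\widehat f(S)|\le A$, then at most $A^2/\eta$ sets carry all but $\eta$ of the weight on $\mathcal F$.*

For $Z\subseteq[n]$, let $f_{Z|x}$ be the function on $\{-1,1\}^Z$ obtained by fixing the other variables according to $x$. For $R\subseteq Z$, put
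$$\phi_{Z,R}(x)=\widehat{f_{Z|x}}(R)=\sum_{S:\,S\cap Z=R}\widehat f(S)\,x^{S\setminus Z}.\tag{1}$$
By Parseval, $\sum_R\|\phi_{Z,R}\|_2^2\le1$. We write $\phi^{\le D}$ for the part of $\phi$ of degree at most $D$.

**Lemma 5.** *For every real function $\phi$ on the cube and every event $E$,*
$$\|\phi^{\le D}\|_2\le 3^{D/2}\Pr[E]^{1/4}\|\phi\|_2+\|\phi\mathbf 1_{\overline E}\|_2 .$$

*Proof.* Let $\psi=\phi^{\le D}$. Then
$$\|\psi\|_2^2=\langle\psi,\phi\rangle\le\|\psi\mathbf 1_E\|_2\|\phi\|_2+\|\psi\|_2\|\phi\mathbf 1_{\overline E}\|_2.$$
Now use $\|\psi\mathbf 1_E\|_2\le\Pr[E]^{1/4}\|\psi\|_4$ and Bonami's inequality $\|\psi\|_4\le3^{D/2}\|\psi\|_2$. ∎

### 2.2 DNFs

A *term* $T$ is a set of literals on distinct variables, and $\mathrm{var}(T)$ is its set of variables. A DNF is an ordered list of distinct terms. It has *width* $w$ if every term has at most $w$ literals. When $f(x)=1$, we write $T(x)$ for the first term that $x$ satisfies.

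**Fact 6** ([Man95]). *There is an integer $\kappa\ge1$ such that, for $w\ge2$ and $\eta\le1/2$, every width-$w$ DNF has all but $\eta$ of its weight on $w^{O(w\log(1/\eta))}$ sets, each of size at most $\kappa w\log(1/\eta)$.*

Let $p(Q)$ be the probability over $x$ that $f_{Q|x}$ has decision tree depth $|Q|$.

**Fact 7** ([LT21, Section 3]). *For a width-$w$ DNF, $\sum_{|Q|=r}p(Q)\le4^r\binom{wr}{r}$. In particular, $\sum_{|Q|\le r}p(Q)\le(12w)^r$.*

The function $\phi_{Q,Q}$ is bounded by 1 in absolute value and vanishes unless $f_{Q|x}$ has depth $|Q|$. So (1) gives
$$|\widehat f(S)|\le p(Q)\qquad\text{for all }Q\subseteq S.\tag{2}$$

**Fact 8** ([Tal17]). *A DNF with at most $s\ge2$ terms satisfies $\sum_{|S|\le D}|\widehat f(S)|\le O(\log s)^D$ for all $D\ge1$.*

### 2.3 Dimension

For a family $\mathcal T$ of terms and a literal $\ell$, let $\mathcal T_\ell$ be the family of terms containing $\ell$. The empty family has Littlestone dimension $-1$, and every other family has dimension at least 0. For $e\ge0$, we have $\mathrm{Ldim}(\mathcal T)\ge e+1$ exactly when there is a literal $\ell$ such that both $\mathcal T_\ell$ and $\mathcal T\setminus\mathcal T_\ell$ have dimension at least $e$.

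The *VC dimension* is the largest size of a set of literals all of whose subsets arise as intersections with terms. It is at most the Littlestone dimension. Neither dimension increases when terms are dropped.

**Fact 9** (Sauer–Shelah). *If the VC dimension is at most $d$, the terms have at most $(N+1)^d$ distinct intersections with any set of $N$ literals.*

The *center* of a nonempty family $\mathcal T$ is the set of literals $\ell$ with $\mathrm{Ldim}(\mathcal T_\ell)=\mathrm{Ldim}(\mathcal T)$. Littlestone's learner can use it as its guess for the unknown term.

**Lemma 10.** *Let $\mathcal T$ have width $w$, dimension $e\ge0$ and center $C$. Then $\mathrm{Ldim}(\mathcal T\setminus\mathcal T_\ell)<e$ for every $\ell\in C$, and $|C|\le w2^e$.*

*Proof.* The first claim follows from the definition of dimension. By induction on $e$, some $2^e$ terms of $\mathcal T$ already have dimension $e$. By the first claim, each $\ell\in C$ occurs in one of them. ∎

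### 2.4 Probability

If $X$ is a sum of independent indicators with mean $\mu$, the Chernoff bounds give $\Pr[X\ge a]\le2^{-a}$ for $a\ge6\mu$, and $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

The *mass* of a list of terms is $\sum_T2^{-|T|}$. Write $T\sim T'$ if $T$ and $T'$ are distinct and share a variable.

**Fact 11** (Suen's inequality [Jan98, Theorem 3]). *Consider a list of terms of mass $\mu$. Let $\Delta$ be the sum of $\Pr[T\wedge T']$ over unordered pairs $T\sim T'$, and let $\Delta'=\max_T\sum_{T'\sim T}\Pr[T']$. The probability that no term is satisfied is at most*
$$\exp\left(-\min\left\{\frac{\mu^2}{8\Delta},\ \frac{\mu}{6\Delta'},\ \frac\mu2\right\}\right).$$

## 3 How many terms does a random input satisfy?

From here through Section 5.1, $w$ is larger than a suitable absolute constant, $2^{-2w^{1/3}}\le\epsilon\le1/2$, and
$$d=\left\lfloor\frac{w^{1/3}}{\log^2w}\right\rfloor,\quad t=\lceil w^{2/3}\rceil,\quad \delta=w^{-1/3},\quad \eta=\frac{\epsilon}{100},\quad L=\lceil\log(1/\eta)\rceil .$$
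Thus $L\le3w^{1/3}$ and $d^2\log w=o(t)$. The DNF $f$ has width $w$ and Littlestone dimension at most $d$. All implicit constants are absolute.

We first drop terms to make the mass small, even after conditioning. The induction on dimension is modeled on [FPS23]. Sparsifying through a Janson-type inequality comes from [GMR13], and ranking terms by how often they are satisfied first comes from [LWZ20].

Let $\gamma_T$ be the probability that no earlier term is satisfied, given that $T$ is satisfied. Call a list *$v$-visible* if $\gamma_T\ge2^{-v}$ for all its terms. This property is preserved when we pass to a sublist, or delete literals common to all terms.

**Lemma 12.** *Let $v\ge1$ and $0\le e\le d$. A $v$-visible list of width $w$ and Littlestone dimension at most $e$ has mass at most $(8v(2w+1)^d)^e$.*

*Proof.* We induct on $e$. For $e=0$ there is at most one term. Now let $e\ge1$, and assume that the dimension is exactly $e$. Let $\Phi\ge1$ be the bound for $e-1$, let $B=(2w+1)^d\Phi$, and let $C$ be the center.

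Choose $C'\subseteq C$ of size $\min(|C|,w+1)$. By Lemma 10 and induction, the terms that omit some literal of $C'$ have mass at most $(w+1)\Phi\le B$. If any terms remain, then $C'=C$. Delete $C$ from each of them, which cannot decrease their mass, and call the resulting list $\mathcal U$.

Let $J$ be a nonempty set of literals. The terms of $\mathcal U$ containing $J$ have dimension at most $e-1$, because they all contain a fixed literal outside $C$. Deleting $J$ from them and applying induction gives $\sum_{U\supseteq J}2^{-|U\setminus J|}\le\Phi$.

Fix $U\in\mathcal U$, and group the terms $U'\sim U$ by their literals on $\mathrm{var}(U)$. By Fact 9,
$$\sum_{U'\sim U}2^{-|\mathrm{var}(U')\setminus\mathrm{var}(U)|}\le B.\tag{3}$$
Each summand bounds both $\Pr[U']$ and $\Pr[U'\mid U]$.

Let $U^*$ be the last term of $\mathcal U$, and let $\mu$ be the mass of the earlier terms that share no variable with it. For these terms, (3) gives $\Delta\le\mu B/2$ and $\Delta'\le B$. They are independent of $U^*$, so visibility and Fact 11 give
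$$2^{-v}\le\exp(-\mu/(6B)).$$
Hence $\mu\le5vB$. By (3), $\mathcal U$ has mass at most $\mu+B+1$. The original list therefore has mass at most $5vB+3B\le8vB$. ∎

**Lemma 13.** *We can drop terms, changing $f$ on at most an $\eta$ fraction of inputs, so that the remaining terms satisfy*
$$\sum_T2^{-|\mathrm{var}(T)\setminus V|}\le(2|V|+1)^d\,2^t\qquad\text{for every }V\subseteq[n].\tag{4}$$

*Proof.* Drop the terms with $\gamma_T<2^{-t}$. In this proof, $\gamma_T$ and $T(x)$ refer to the original list. The value at $x$ changes only if $T(x)$ is dropped, and $\Pr[T(x)=T]=\gamma_T2^{-|T|}$.

The terms with $2^{-v}\le\gamma_T<2^{1-v}$ form a $v$-visible list. By Lemma 12, the fraction of inputs that change is at most
$$\sum_{v>t}2^{1-v}\big(8v(2w+1)^d\big)^d\le\sum_{v>t}2^{-v/2}\le\eta.$$

For any set $J$ of literals, the remaining terms satisfy
$$\sum_{T\supseteq J}2^{-|T|}\le2^t\Pr[f(x)=1,\ T(x)\supseteq J]\le2^{t-|J|}.$$
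Grouping terms by their literals on $V$ and applying Fact 9 gives (4). ∎

Until the end of Section 5.1, $f$ denotes the sparsified DNF.

## 4 Covering the restricted spectrum by few terms

Let $Z\subseteq[n]$ contain each variable independently with probability $\delta$, and let $x$ be an independent uniform input. A literal is *alive* if its variable is in $Z$ or it is true at $x$. A term is alive if all its literals are.

The *owner* of a variable $i\in Z$ is the first alive term in which it occurs, if there is one. Variables with the same owner form a *class*. The classes do not depend on $x_Z$, and $f_{Z|x}$ depends only on variables that have an owner.

### 4.1 The first satisfied term

**Lemma 14.** *There is $M=O(w^{2/3}/\log^2w)$ such that the following holds except with probability $2\eta$. If $f(x)=1$, then at most $d$ classes contain all but at most $M$ elements of $\mathrm{var}(T(x))\cap Z$.*

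*Proof.* Suppose $f(x)=1$, and let $T=T(x)$. This term is alive, so each of its variables in $Z$ lies in a class.

**Marking classes.** Scan the classes in the order of their owners. Suppose that $a$ classes have been marked so far, with associated literals $\ell_1,\dots,\ell_a\in T$. Let $C_a$ be the center of the family of all terms of $f$ that contain these literals. If the current class contains the variable of some $\ell\in T\setminus C_a$, mark the class, let $\ell_{a+1}$ be the first such literal, and let $T_{a+1}$ be the owner of the class.

Each mark lowers the dimension of this family, which always contains $T$. So the final number of marks is some $j\le d$.

Starting from $V_0=\emptyset$, define
$$A_a=\{\ell\in T\cap C_a:\mathrm{var}(\ell)\notin V_a\}\qquad(0\le a\le j),$$
$$V_{a+1}=V_a\cup\mathrm{var}(A_a)\cup\mathrm{var}(T_{a+1})\qquad(0\le a<j).$$
Let $X=\mathrm{var}(A_0\cup\dots\cup A_j)$.

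We claim that $X$ contains every variable $i$ of $T$ that lies in an unmarked class. Suppose this class was scanned when there were $a$ marks. Then the literal of $T$ on $i$ belongs to $C_a$. Moreover, $i$ occurs in none of $T_1,\dots,T_a$, because these are alive terms that precede its owner. So either $i\in\mathrm{var}(A_{a'})$ for some $a'<a$, or $i\notin V_a$ and then $i\in\mathrm{var}(A_a)$. This proves the claim, and it remains to bound $|X\cap Z|$.

**The size of $X$.** Call any sequence
$$(A_0,T_1,\ell_1,A_1,\dots,T_j,\ell_j,A_j)$$
that the procedure can produce a *history*. When a history is produced, all literals of its sets $A_a$ and $T_a$ are alive. Literals on distinct variables are alive independently, each with probability $(1+\delta)/2\le3/4$. Counting each variable at its first appearance, a fixed history is produced with probability at most
$$\prod_{a=0}^{j}(3/4)^{|A_a|}\ \prod_{a=0}^{j-1}e^{\delta w}\,2^{-|\mathrm{var}(T_{a+1})\setminus(V_a\cup\mathrm{var}(A_a))|}.$$

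Multiplying by $(4/3)^{|X|}$ cancels the first product. We sum what remains over all histories, one entry at a time. Given the earlier entries:

- $A_a$ has at most $(w2^d+1)^d$ possible values, by Lemma 10 and Fact 9.
- The factors for $T_{a+1}$ sum to at most $e^{\delta w}(2(d+1)w+1)^d2^t$, by (4).
- $\ell_{a+1}$ has at most $2w$ possible values, since its variable occurs in $T_{a+1}$.

Each of these quantities is $2^{O(t)}$, so
$$\mathbb E\big[f(x)\,(4/3)^{|X|}\big]\le2^{O(dt)}.$$
By Markov's inequality, except with probability $\eta$ we have $|X|\le\Lambda$, where $\Lambda=O(dt+L)=O(w/\log^2w)$.

**The size of $X\cap Z$.** Fix $x$, and hence $T$. The set $X$ is determined by the literals $\ell_a\in T$ and the sets $\mathrm{var}(T_a)\cap\mathrm{var}(T)$. By Fact 9, it therefore belongs to a list of at most
$$(d+1)\big(w(2w+1)^d\big)^d=2^{O(d^2\log w)}$$
sets, and this list does not depend on $Z$.

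If $M\ge6\delta\Lambda$, each listed set of size at most $\Lambda$ has $M$ or more elements in $Z$ with probability at most $2^{-M}$. The union bound is at most $\eta$ for a suitable
$$M=O(\delta\Lambda+d^2\log w+L)=O(w^{2/3}/\log^2w).\qquad∎$$

### 4.2 Passing to the spectrum

Set
$$m_0=d+\lceil3M/d\rceil+L=O(w^{1/3}),\qquad m=8\kappa m_0L.$$
We will use the estimate
$$dm\log w=O(Lw^{2/3}/\log w).\tag{5}$$

A *cover* of $R\subseteq[n]$ is a set of at most $m$ terms whose variables include all but at most $dm$ elements of $R$. For $R\subseteq Z$, let $E_{Z,R}$ be the event that some cover of $R$ consists of alive terms. Given $Z$, this event depends only on $x_{\overline Z}$.

**Lemma 15.** $\ \mathbb E_Z\sum_{R\subseteq Z}\big\|\phi_{Z,R}\,\mathbf 1_{\overline{E_{Z,R}}}\big\|_2^2\le16\eta.$

*Proof.* We collapse groups of variables to single bits, as in the standard proof of Peres's theorem (see [O'D14, Chapter 5]).

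Let $Y\subseteq Z$ contain each element independently with probability $1/(2d)$. Let $y$ be a vector with one sign $y_c$ for each class $c$. Let $x\star y$ be obtained from $x$ by multiplying the coordinates in $Y\cap c$ by $y_c$, for every $c$. Put $h(y)=f(x\star y)$.

Define $h'$ in the same way, using only the alive terms $T$ for which $\mathrm{var}(T)\cap Y$ meets at most $m_0$ classes. Then $h'$ is a DNF of width $m_0$ in $y$.

Take $y$ uniform. Given $Z$, $x_{\overline Z}$, $Y$ and $y$, the input $x\star y$ is distributed like $x$. So $\Pr[h(y)\ne h'(y)]$ is at most the probability that $f(x)=1$ and $\mathrm{var}(T(x))\cap Y$ meets more than $m_0$ classes. By Lemma 14 and a Chernoff bound for its $M$ exceptional variables, this is at most $2\eta+2^{-L}\le3\eta$. Facts 4(a) and 6 now give
$$\mathbb E\sum_{|A|>m/8}\widehat h(A)^2\le8\eta.\tag{6}$$

Let $\pi(R)$ be the set of classes $c$ for which $|R\cap Y\cap c|$ is odd. Then
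$$h(y)=\sum_{R\subseteq Z}\phi_{Z,R}(x)\,x^R\,y^{\pi(R)}.$$
Neither $\phi_{Z,R}$ nor $\pi$ depends on $x_Z$. Averaging over $x_Z$ therefore removes the cross terms in $\widehat h(A)^2$, and (6) becomes
$$\mathbb E_{Z,x}\sum_R\phi_{Z,R}(x)^2\,\Pr_Y\big[|\pi(R)|>m/8\big]\le8\eta.\tag{7}$$

Suppose that $\phi_{Z,R}(x)\ne0$ and that $E_{Z,R}$ fails. Every element of $R$ then has an owner, and
$$\sum_c\min(1,|R\cap c|/d)>m.$$
Indeed, if this inequality failed, the owners of the classes with $|R\cap c|\ge d$ would form an alive cover.

The classes enter $\pi(R)$ independently, and class $c$ does so with probability
$$\tfrac12\big(1-(1-1/d)^{|R\cap c|}\big)\ge\tfrac14\min(1,|R\cap c|/d).$$
So $|\pi(R)|$ has mean greater than $m/4$, and it exceeds $m/8$ with probability at least $1-e^{-m/32}\ge1/2$. The lemma follows from (7). ∎

## 5 Proofs of the main theorems

Theorems 1 and 2 reduce to statements about width. Dropping the terms with more than $w=\lceil\log(4s/\epsilon)\rceil$ literals changes $f$ on at most an $\epsilon/4$ fraction of inputs, and it increases neither dimension. In both theorems, $\log s\le w=O(\log s)$. By Fact 4(a), it suffices to apply Theorems 16 and 17 below with error $\epsilon/4$. Bounded values of $s$ or $w$ are covered by Fact 6.

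### 5.1 Mansour's conjecture for small Littlestone dimension

**Theorem 16** (width version of Theorem 1). *Let $f$ be a DNF of width $w\ge2$ and Littlestone dimension at most $w^{1/3}/\log^2w$, and let $2^{-2w^{1/3}}\le\epsilon\le1/2$. Then $f$ is $\epsilon$-concentrated on $2^{O(w\log(1/\epsilon))}$ coefficients.*

*Proof.* We work with the sparsified DNF. Put
$$D=\kappa wL,\qquad b=\lceil\kappa' wL/\log w\rceil,$$
where $\kappa'$ is a sufficiently large constant. The weight above degree $D$ is at most $\eta$.

**Choosing $Z$.** Say that $Z$ *represents* $S$ if $|S\cap Z|\le b$ and every cover of $S\cap Z$ misses at most $b$ elements of $S$. We use the usual $\epsilon$-net argument [HW87] to show that this is likely.

Fix $S$ with $|S|\le D$. By Fact 9, the part of $S$ missed by a set of at most $m$ terms takes at most
$$\big((2D+1)^d+1\big)^m=2^{O(dm\log w)}$$
values. By (5), we have $\delta b\ge2dm$. So a missed part of size greater than $b$ has at most $dm$ elements in $Z$ with probability at most $e^{-\delta b/8}$. Also, $b\ge6\delta D$, so $\Pr[|S\cap Z|>b]\le2^{-b}$.

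Since $\delta b\ge\kappa'Lw^{2/3}/\log w$, (5) and a union bound show that $Z$ fails to represent $S$ with probability at most $\eta$. Combining this with Lemma 15, we can fix $Z$ such that
$$\sum_{\substack{|S|\le D\\ S\text{ not represented}}}\widehat f(S)^2+\sum_{R\subseteq Z}\big\|\phi_R\mathbf 1_{\overline{E_R}}\big\|_2^2\le17\eta.\tag{8}$$
Here and below we drop $Z$ from the subscripts.

**Containers.** Suppose that $R\subseteq Z$ has a cover. Fix one, $\mathcal V_0$, and let $V=\mathrm{var}(\mathcal V_0)\setminus Z$. Among all covers of $R$, choose $\mathcal V_1$ to minimize $|V\cap\mathrm{var}(\mathcal V_1)|$. Define
$$K(R)=V\cap\mathrm{var}(\mathcal V_1).$$

If $E_R$ occurs, some cover is alive. Its literals on $V$ are then all true, and there are at least $|K(R)|$ of them. By Fact 9 and (5), this set of literals takes at most $((2mw+1)^d+1)^m\le2^D$ values. Hence
$$\Pr[E_R]\le2^{D-|K(R)|}.$$

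Call $R$ *wide* if it has no cover or if $|K(R)|>7D$. In both cases $\Pr[E_R]\le2^{-6D}$. By (1) and Lemma 5,
$$\sum_{\substack{|S|\le D\\ S\cap Z\text{ wide}}}\widehat f(S)^2\le\sum_{R\text{ wide}}\|\phi_R^{\le D}\|_2^2\le2(3/8)^D+2\sum_R\big\|\phi_R\mathbf 1_{\overline{E_R}}\big\|_2^2.\tag{9}$$

Let $\mathcal F$ consist of the represented sets $S$ of size at most $D$ for which $S\cap Z$ is not wide. Since $(3/8)^D\le\eta$, (8) and (9) show that the weight outside $\mathcal F$ is at most $\eta+2\eta+34\eta=37\eta$.

**Fingerprints.** For $S\in\mathcal F$, let $R=S\cap Z$ and $Q=S\setminus K(R)$. Every element of $Q$ lies in $R$, or is missed by $\mathcal V_0$, or is missed by $\mathcal V_1$. So $|Q|\le3b$.

Since $K(R)$ is disjoint from $Z$, we have $Q\cap Z=R$. Thus $Q$ determines $K(R)$, and at most $2^{7D}$ sets in $\mathcal F$ have the same $Q$. By (2) and Fact 7,
$$\sum_{S\in\mathcal F}|\widehat f(S)|\le2^{7D}\sum_{|Q|\le3b}p(Q)\le2^{7D}(12w)^{3b}=2^{O(wL)}.$$

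By Fact 4(b), the sparsified DNF is $38\eta$-concentrated on $2^{O(wL)}$ coefficients. By Lemma 13 and Fact 4(a), the original DNF has weight at most $78\eta\le\epsilon$ outside the same coefficients. ∎

### 5.2 A bound in terms of VC dimension

**Theorem 17** (width version of Theorem 2). *Let $f$ be a DNF of width $w\ge2$ and VC dimension at most $d$, where $d\ge1$, and let $2^{-w}\le\epsilon\le1/2$. Then $f$ is $\epsilon$-concentrated on $(2d\log w)^{O(w\log(1/\epsilon))}$ coefficients.*

*Proof.* Let $D=\lceil\kappa w\log(3/\epsilon)\rceil=O(w^2)$. By Fact 6, all but $\epsilon/3$ of the weight lies on a nonempty family $\mathcal F$ of $w^{O(D)}$ sets, each of size at most $D$. Put
$$r=\lceil D/\log w\rceil,\qquad\theta=|\mathcal F|^{-1/r}\ge2^{-O(\log^2w)}.$$

We build fingerprints greedily, in the manner of Kleitman and Winston [KW82]. Let $\mathcal F_Q=\{S\in\mathcal F:S\supseteq Q\}$. When this family is nonempty, let $W(Q)$ be the set of variables that lie in at least a $\theta$ fraction of its members. Then $|W(Q)|\le D/\theta=2^{O(\log^2w)}$.

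Given $S\in\mathcal F$, start from $Q=\emptyset$, and keep adding an element of $S\setminus W(Q)$ to $Q$ while there is one. Each step multiplies $|\mathcal F_Q|$ by less than $\theta$, and $S$ remains in $\mathcal F_Q$. So the process stops at a fingerprint $Q$ with $|Q|\le r$ and $Q\subseteq S\subseteq W(Q)$.

Apply Lemma 5 to $\phi_{Q,Q}$ and its support. It shows that the supersets of $Q$ of size at most $D$ have weight at most $3^Dp(Q)^{3/2}$. By Fact 7, the sets whose fingerprint has $p(Q)\le\tau$ therefore have total weight at most $3^D\sqrt\tau\,(12w)^r$. This is at most $\epsilon/3$ for some $\tau=2^{-O(D)}$, and we discard these sets. At most $(12w)^r/\tau=2^{O(D)}$ fingerprints remain.

Let $W=W(Q)$ for one of them. By Fact 9, every $f_{W|x}$ is a DNF with at most $(2|W|+1)^d=2^{O(d\log^2w)}$ terms. By Fact 8,
$$\sum_{S\subseteq W,\ |S|\le D}|\widehat f(S)|\le\mathbb E_x\sum_{S\subseteq W,\ |S|\le D}\big|\widehat{f_{W|x}}(S)\big|\le O(d\log^2w)^D.$$
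Sum over the remaining fingerprints, and apply Fact 4(b) with error $\epsilon/3$. ∎

### 5.3 The dense random DNF

As in [KLW10], we approximate $f$ by a polynomial in the number $N(x)$ of satisfied terms. In the monotone model the moments of $N$ grow too quickly for truncated inclusion–exclusion to converge, so we damp it with a polynomial in the Hamming weight.

*Proof of Theorem 3.* Let $k$ be the number of true variables of $x$, and let $\xi=(2k-w^2)/w$. This is a linear function of $x$ with mean 0 and variance 1. A random monotone term is satisfied by $x$ with probability at most $(k/w^2)^w\le2^{-w}e^{\xi}$. With random signs, the probability is $2^{-w}$. In both models, $N(x)$ is binomial with mean at most $e^{|\xi|}$.

Let $I_r(N)=\sum_{j=1}^r(-1)^{j-1}\binom Nj$. The Bonferroni inequalities give $|f-I_r(N)|\le\binom N{r+1}$. A set of size $j$ is the union of at most $3^j$ ordered pairs of its subsets. So for fixed $x$,
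$$\mathbb E\left[\binom{N}{r+1}^2\right]\le\Psi_r(\xi),\qquad\text{where }\ \Psi_r(u)=\sum_{j=r+1}^{2r+2}\frac{(3e^{|u|})^j}{j!}.$$

For a univariate polynomial $q$, put $P=q(\xi)I_r(N)$ and $\mathcal E=\|f-P\|_2^2$. Since $f-P=(1-q)f+q\,(f-I_r(N))$,
$$\mathbb E\,\mathcal E\le2\,\mathbb E_x\big[(1-q(\xi))^2+q(\xi)^2\Psi_r(\xi)\big].\tag{10}$$

**Choosing $r$ and $q$.** Let $\gamma$ be the standard Gaussian measure. Choose $a$ with $\gamma([-a,a])\ge1-\epsilon/20$. Then choose $r$ with $\Psi_r\le\epsilon/20$ on $[-a,a]$. The quantity
$$\int\big((1-q)^2+q^2\Psi_r\big)\,d\gamma$$
is at most $\epsilon/10$ when $q$ is the indicator of $[-a,a]$.

The measure $(1+\Psi_r)\,d\gamma$ has finite exponential moments, so polynomials are dense in its $L^2$ space. Hence some polynomial $q$ makes the quantity at most $\epsilon/5$. Both $r$ and $q$ depend only on $\epsilon$.

By the central limit theorem and the uniform subgaussian tail of $\xi$, (10) gives $\mathbb E\,\mathcal E\le\epsilon/2$ for large $w$. The polynomial $P$ has at most
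$$(w^2+1)^{\deg q}(2^w+1)^r2^{wr}=2^{O_\epsilon(w)}$$
monomials, and the weight of $f$ outside them is at most $\mathcal E$.

**Concentration of $\mathcal E$.** Let $\mathcal E_j$ be the error obtained when the $j$th term is deleted. Deleting it changes $(f-P)^2$ only where that term is satisfied. The change there is at most $H=C(1+|\xi|+N)^C$, where $C$ depends only on $\epsilon$. By Hölder's inequality,
$$|\mathcal E-\mathcal E_j|\le2^{-3w/4}\|H\|_4.$$
Over random $x$ and random terms, every fixed moment of $\xi$ and of $N$ is bounded, so $\mathbb E\|H\|_4^2=O_\epsilon(1)$. The Efron–Stein inequality gives
$$\mathrm{Var}\,\mathcal E\le\sum_j\mathbb E(\mathcal E-\mathcal E_j)^2=O_\epsilon(2^{-w/2}).$$
By Chebyshev's inequality, $\mathcal E\le\epsilon$ with probability $1-O_\epsilon(2^{-w/2})$. ∎

## 6 Conclusion

Short of the full conjecture, two questions remain.

The first is whether the $\log\log\log s$ can be removed from Theorem 2. The root-to-leaf paths of a complete decision tree on distinct variables have VC dimension 1 and Littlestone dimension $\log s$. The marking argument of Lemma 14 gives nothing for such nested families.

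The second is whether Theorem 1 extends to dimension $\log s/\log\log s$. For fixed $\epsilon$, this would contain the results of [WP26, GS26]. Our exponent $1/3$ comes from two competing requirements. The sample of $\delta w$ variables must be larger than about $d^2$ to represent a set, while Lemma 14 leaves about $d\delta w$ exceptional variables.

## References

- [Cor26] Correia, 2026. Cited as reported in [Ghe26, Section 1.4].
- [FPS23] J. Fox, J. Pach, A. Suk. Sunflowers in set systems of bounded dimension. *Combinatorica*, 2023.
- [Ghe26] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.
- [GMR13] P. Gopalan, R. Meka, O. Reingold. DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 2013.
- [GS26] Gajulapalli and Saraogi, 2026. Cited as reported in [Ghe26, Section 1.4].
- [GWXZ26] G. Ge, J. Wang, Z. Xu, X. Zhao. Bounded VC-dimension implies the Erdős–Rado sunflower conjecture. arXiv:2609.18995.
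- [HW87] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- [Jan98] S. Janson. New versions of Suen's correlation inequality. *Random Structures & Algorithms*, 1998.
- [KLW10] A. Klivans, H. Lee, A. Wan. Mansour's conjecture is true for random DNF formulas. COLT 2010.
- [KW82] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
- [LT21] V. Lecomte, L.-Y. Tan. Sharper bounds on the Fourier concentration of DNFs. FOCS 2021.
- [LWZ20] S. Lovett, K. Wu, J. Zhang. Decision list compression by mild random restrictions. STOC 2020.
- [Man94] Y. Mansour. Learning Boolean functions via the Fourier transform. In *Theoretical Advances in Neural Computation and Learning*, 1994.
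- [Man95] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *JCSS*, 1995.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Shm26] Y. Shmalo. Fourier entropy of threshold functions and their compositions. arXiv:2610.16069.
- [ST19] R. Servedio, L.-Y. Tan. Pseudorandomness for read-$k$ DNF formulas. SODA 2019.
- [Tal17] A. Tal. Tight bounds on the Fourier spectrum of AC⁰. CCC 2017.
- [WP26] Wu and Peng, 2026. Cited as reported in [Ghe26, Section 1.4].
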